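# On Identifying Least Risk Solutions of Discrete Optimization Problems with Many Symmetric Random Elements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study min-sum discrete optimization problems in which $n$ element costs are random and expected regret is to be minimized. Mandal, Ghosh and Das (2005) confined the search to $2^n$ candidates. For balanced problems with $n=2$ they gave a condition on the means that identifies an optimal candidate, and they conjectured a version of it for all $n$.

For independent symmetric costs and convex regret functions we reduce the list to at most $2^d$ candidates, where $d$ counts the random elements whose marginal mean cost takes both signs. If the random elements are substitutable, as in every matroid problem, or if $n\le2$, we determine exactly which one-sided bounds on the means make a given candidate optimal for all such costs and regret functions. The conjecture, which concerns the candidates with none or all of the random elements, holds precisely for the convex regret functions. When non-convex regret functions are also admitted, the exact condition for any problem is a triangle inequality. Finally, finding an optimal solution is NP-hard, even for balanced problems with quadratic regret and independent symmetric two-point costs.

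**AMS Subject Classification:** 90C27, 90C15, 05B35

**Key words:** stochastic discrete optimization, regret, risk, matroid, majorization

## 1 Introduction

When some costs in a discrete optimization problem (DOP) are random, a solution has to be chosen before the cheapest one is known. Solutions of such a stochastic DOP (SDOP) can be compared by their risk, the expected value of a regret function applied to the amount overpaid. If a single cost is random and symmetric, replacing it by its mean yields a least risk solution (Das et al. [4]). For $n$ random elements, the main result of Mandal et al. [7] is that one of $2^n$ candidates has least risk. For nonlinear regret and independent symmetric costs, they could name this candidate from the means in two situations. The first is a problem that splits into separate two-way choices. The second is a balanced problem with $n=2$ and convex regret, in which the solution of least mean cost uses both random elements or neither. They conjectured a version of the second result for all $n$, and left a full characterization open.

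We know of no later progress on these questions. Related work treats other models, such as worst-case regret over cost intervals (Averbakh [1], Yaman et al. [10]) and ordered averages of regret over a list of scenarios (Baak et al. [2]).

In this paper we first shorten the candidate list for any SDOP with convex regret and independent symmetric costs. Our main result, Theorem 3, concerns problems whose random elements are substitutable, together with all problems having $n\le2$. For each candidate, it gives necessary and sufficient conditions under which one-sided bounds on the means guarantee optimality for all convex regret functions and all such costs. It thus extends the two-element theorem of [7] to every $n$, to all matroids, and to candidates that use only some of the random elements. We borrow from [7] the device of reflecting the centred costs. The new step is to show that at most two costs need to be reflected at a time, so that only four values of the regret have to be compared.

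Section 2 fixes the notation and recalls the earlier results. Section 3 contains two comparison lemmas and the shorter candidate list. Section 4 proves the main result, makes it explicit for balanced problems and settles the conjecture. Section 5 treats regret functions that need not be convex, and Section 6 proves the hardness result. Section 7 is a summary.

## 2 Preliminaries

We use the model of [7], but write $n$ for the number of random elements. Let $N=\{1,\dots,n\}$. For $x\in\mathbb R^n$ and $K\subseteq N$ we put $x(K)=\sum_{i\in K}x_i$. We abbreviate $K\cup\{i\}$ to $K+i$, and $\Delta$ denotes symmetric difference.

**Definition 1** An *SDOP* consists of a finite ground set $G$ and a nonempty family $\mathbb S$ of feasible subsets. The elements $e_1,\dots,e_n$ have random costs $X=(X_1,\dots,X_n)$, and the other $f$ elements have fixed costs $c_1\le\dots\le c_f$. The cost $z(S)$ is the sum of the costs of the elements of $S$. The SDOP is *balanced* if $\mathbb S$ consists of all $k$-element subsets of $G$, where $1\le k<n+f$.

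**Definition 2** A *regret function* is a continuous, strictly increasing function $r$ on $[0,\infty)$ with $r(0)=0$. Let $Z^*=\min_{S\in\mathbb S}z(S)$. The *loss* of $S$ is $z(S)-Z^*$, and its *risk* is $R(S)=\mathbb E\,r(z(S)-Z^*)\in[0,\infty]$.

**Definition 3** For $K\subseteq N$, consider the feasible solutions whose random elements are exactly the $e_i$ with $i\in K$. The *candidate* $S_K$ is one of these with the least total fixed cost, and $F(K)$ denotes that cost. If there is no such solution, then $F(K)=\infty$. We write $w_x(K)=F(K)+x(K)$ for the cost of $S_K$ when $X=x$.

The results that we shall improve are the following.

**Theorem 1** *(i) In every SDOP some candidate is a least risk solution.*

*(ii) Let the SDOP be balanced with $n=2$, let $r$ be convex, and let $X_1,X_2$ be independent and symmetric with mean vector $\mu$. If $S_\emptyset$ or $S_N$ has least cost at $\mu$, then it has least risk.*

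**Proof:** These are Theorems 3 and 4 of [7]. For continuous increasing functions, the growth condition assumed there is equivalent to convexity. ∎

The conjecture of [7] concerns balanced SDOPs with independent symmetric costs and arbitrary $n$. It asserts that $S_\emptyset$, when it exists, is the least risk solution if $\min_i\mu_i>c_f$. It makes the same assertion about $S_N$ if $\max_i\mu_i<c_1$.

**Remark 1** Following Remark 4 of [7], we read the second assertion as a statement about $S_N$. It would be false if it meant that some solution made of random elements alone is optimal when $n>k$. Indeed, take $k=f=1$, $n=2$, $r(t)=t^2$ and independent fair signs $X_i=\pm1$. For $c_1=0$ the fixed element has risk $3/4$ and each random element has risk $5/4$. Hence the fixed element is still best for small $c_1>0$.

**Definition 4** $X$ is *sign-symmetric about* $\mu$ if the law of $X-\mu$ is unchanged when any set of coordinates is negated.

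This condition, which also appears in [7], holds for independent symmetric costs. Given the values $u_i=|X_i-\mu_i|$, the costs are $\mu_i\pm u_i$ with independent fair signs. We allow degenerate costs and, unlike [7], do not assume unimodality.

**Definition 5** The random elements are *substitutable* if the following holds whenever $F(K)$ and $F(K')$ are finite and $i\in K\setminus K'$. There is a set $D$, equal either to $\{i\}$ or to $\{i,j\}$ with $j\in K'\setminus K$, such that
$$F(K\Delta D)+F(K'\Delta D)\le F(K)+F(K').$$

This says that $F$ is M$^\natural$-convex in the sense of Murota and Shioura [9]. Our name reflects the link with gross substitutes (Fujishige and Yang [5]).

**Example 1** Let $\mathbb S$ be the family of bases of a matroid, as in balanced problems and spanning tree problems. Brualdi [3] proved that for bases $S,S'$ and $e\in S\setminus S'$ there is $e'\in S'\setminus S$ such that $S\Delta\{e,e'\}$ and $S'\Delta\{e,e'\}$ are both bases. Applying this to $S_K$, $S_{K'}$ and $e_i$ shows that the random elements are substitutable, whichever elements they are.

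**Example 2** Suppose jobs are assigned to distinct machines. Each job–machine pair has a fixed cost, and each machine used incurs a charge that may be random. If a machine is used in only one of two assignments, an alternating path joins it to a machine used only in the other. Switching both assignments along this path shows that the random elements are substitutable.

For vectors $x,y$ of equal length, $x\prec_w y$ means that for every $s$ the sum of the $s$ largest entries of $x$ is at most the corresponding sum for $y$. We use the Tomić–Weyl inequality (see [8, Section 4.B]): for nonnegative vectors and a convex regret function $r$,
$$x\prec_w y\quad\Longrightarrow\quad\sum_s r(x_s)\le\sum_s r(y_s).\tag{1}$$

## 3 General Framework

Fix a candidate $S_M$ and a vector $b\in\mathbb R^n$. We describe the other candidates by how they differ from $S_M$. Put
$$g(L)=w_b(M\Delta L)-w_b(M),\qquad Y_l=\begin{cases}X_l-b_l,&l\in M,\\ b_l-X_l,&l\notin M.\end{cases}$$
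Thus $g(\emptyset)=0$, and $g$ may take the value $+\infty$. We write $g(i)$ and $g(ij)$ for its values at $\{i\}$ and $\{i,j\}$. Since $z(S_{M\Delta L})-z(S_M)=g(L)-Y(L)$, the loss of the candidate $S_{M\Delta K}$ is
$$\rho_K=g(K)-Y(K)+\max_{T\subseteq N}\{Y(T)-g(T)\}.\tag{2}$$
Negating the coordinates in $K$ turns $Y(T)-Y(K)$ into $Y(T\Delta K)$. If this negation preserves the law of $Y$, then $\rho_K$ therefore has the same law as
$$\tilde\rho_K=\max_{T\subseteq N}\{Y(T)+g(K)-g(K\Delta T)\}.\tag{3}$$

The next two lemmas compare candidates that differ in one and in two random elements.

**Lemma 1** *Let $p\in\mathbb R$, $q\in[-\infty,\infty)$ and $\delta,u\ge0$, with $q\le p+\delta$. Put $\phi(s)=\max\{p,q+s\}$ and $\psi(s)=\phi(-s)+s+\delta$. Then $(\phi(u),\phi(-u))\prec_w(\psi(u),\psi(-u))$.*

**Proof:** We have $\psi(s)=\delta+\max\{q,p+s\}$, so both functions are nondecreasing and $\phi(u)\le\psi(u)$. The sum of the second pair exceeds that of the first by $2\delta$. ∎

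**Lemma 2** *Let $a_0\in\mathbb R$, $a_1,a_2,a_{12}\in[-\infty,\infty)$ and $\delta\ge0$. Put*
$$\phi(s,t)=\max\{a_0,\ a_1+s,\ a_2+t,\ a_{12}+s+t\},\qquad\psi(s,t)=\phi(-s,-t)+s+t+\delta,$$
*and let $p(t)=\max\{a_0,a_2+t\}$ and $q(t)=\max\{a_1,a_{12}+t\}$. Suppose that*
$$a_{12}\le\delta+a_0,\qquad a_1\le\delta+\max\{a_0,a_2\},\tag{4}$$
$$q(v)+q(-v)\le2\delta+p(v)+p(-v)\quad\text{for all }v\ge0,\tag{5}$$
*and that (4) and (5) also hold with $a_1$ and $a_2$ interchanged. Then for all $u,v\ge0$ the vectors of four values satisfy $(\phi(\pm u,\pm v))\prec_w(\psi(\pm u,\pm v))$.*

**Proof:** We have
$$\psi(s,t)=\delta+\max\{a_{12},\ a_2+s,\ a_1+t,\ a_0+s+t\}.$$
Both $\phi$ and $\psi$ are nondecreasing in each argument. Their largest values therefore occur at $(u,v)$ and their smallest at $(-u,-v)$.

*The largest value.* By $\delta\ge0$, (4) and its counterpart, each of the four terms in $\phi(u,v)$ is at most $\psi(u,v)$.

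*The two largest values.* Write $p_\pm=p(\pm v)$ and $q_\pm=q(\pm v)$. Since $\phi(s,t)=\max\{p(t),q(t)+s\}$,
$$\begin{aligned}
\phi(u,v)+\phi(u,-v)&=\max\{p_++p_-,\ \ p_++q_-+u,\ \ q_++p_-+u,\ \ q_++q_-+2u\},\\
\psi(u,v)+\psi(u,-v)&=2\delta+\max\{q_++q_-,\ \ p_++q_-+u,\ \ q_++p_-+u,\ \ p_++p_-+2u\}.
\end{aligned}$$
The middle terms agree. By (5), the first and last terms in the upper line are at most $2\delta+p_++p_-+2u$. So the upper sum is at most the lower one. Symmetrically, $\phi(u,v)+\phi(-u,v)\le\psi(u,v)+\psi(-u,v)$. One of these two inequalities has the two largest values of $\phi$ on its left.

*Three and four values.* The four values of $\psi$ add up to $4\delta$ more than those of $\phi$. The smallest values satisfy
$$\psi(-u,-v)-\phi(-u,-v)=\phi(u,v)-\psi(u,v)+2\delta\le2\delta.$$
Hence the sums of the three largest values are also ordered as required. ∎

Lemma 1 already sharpens Theorem 1(i). Given $\mu$, call $i$ *unfavourable* if $w_\mu(K)\le w_\mu(K+i)$ for all $K\not\ni i$. Call $i$ *favourable* if it is not unfavourable and $w_\mu(K+i)\le w_\mu(K)$ for all $K\not\ni i$. Let $d\le n$ be the number of remaining indices.

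**Theorem 2** *Consider any SDOP with a convex regret function and costs that are sign-symmetric about $\mu$. Removing an unfavourable index from a candidate, or adding a favourable one, gives a candidate of no greater risk. A finite risk decreases strictly if $w_\mu$ does. Consequently, a least risk solution is found among the at most $2^d$ candidates that contain all favourable indices and no unfavourable one.*

**Proof:** Let $i$ be the index, let $S_M$ be the candidate obtained after the change, and take $b=\mu$. Then $g(L)\le g(L+i)$ for all $L\not\ni i$. Condition on $|Y_i|$ and on all $Y_l$ with $l\ne i$. By (2), $\rho_\emptyset=\phi(Y_i)$ and $\rho_{\{i\}}=\psi(-Y_i)$, with $\phi,\psi$ as in Lemma 1 and
$$p=\max_{L\not\ni i}\{Y(L)-g(L)\},\qquad q=\max_{L\not\ni i}\{Y(L)-g(L+i)\}.\tag{6}$$
Here $q\le p$ and $\delta=g(i)\ge0$, so Lemma 1 and (1) give the inequality between the risks.

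If $\delta>0$, the smaller entry of $(\phi(u),\phi(-u))$, or both entries if they are equal, can be raised slightly without destroying the majorization. The conditional inequality is then strict. The last assertion follows from Theorem 1(i) by changing one index at a time. ∎

**Remark 2** Rules that fix elements in advance are familiar for interval costs [10], where they depend on the ends of the intervals. Theorem 2 uses only $\mu$, and the spreads may be arbitrarily large.

## 4 Characterization of Safe Candidates

The hypotheses of Theorem 1(ii) and of the conjecture are one-sided bounds on the means. We now determine all guarantees of this form.

**Definition 6** The candidate $S_M$ is *safe at* $b$ if it has least risk for every convex regret function and every $X$ that is sign-symmetric about some $\mu$ with
$$\mu_i\le b_i\quad(i\in M),\qquad\mu_j\ge b_j\quad(j\notin M).\tag{7}$$

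The characterization consists of the following inequalities:
$$\begin{aligned}
g(L)&\le g(i)+g(L+i),&&\text{(C1)}\\
g(L)&\le g(ij)+g(L+i+j),&&\text{(C2)}\\
\min\{g(L),g(L+j)\}&\le g(ij)+g(L+i),&&\text{(C3)}\\
g(L)+g(L+j)&\le2g(ij)+g(L+i)+g(L+i+j).&&\text{(C4)}
\end{aligned}$$
In (C1), $i\in N$ and $L\subseteq N\setminus\{i\}$. In (C2)–(C4), $(i,j)$ is an ordered pair of distinct indices and $L\subseteq N\setminus\{i,j\}$. An inequality with an infinite right side is regarded as true. These conditions involve only the costs of the candidates at $b$, so checking them requires no integration.

We show first that they are necessary in every SDOP.

**Lemma 3** *Suppose $S_M$ has least risk whenever $r(t)=e^{\lambda t}-1$ with $\lambda>0$ and the $X_i$ are independent and uniform on intervals, possibly of length zero, with means satisfying (7). Then (C1)–(C4) hold.*

**Proof:** Take disjoint sets $P,W\subseteq N$ with $|W|\le1$, and a set $K\subseteq P\cup W$ with $g(K)<\infty$. Let the $Y_l$ be independent, uniform on $[-B,B]$ for $l\in P$, uniform on $[-v,v]$ for $l\in W$, and equal to $-B$ otherwise. By the hypothesis and (3),
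$$\mathbb Ee^{\lambda\rho_\emptyset}\le\mathbb Ee^{\lambda\tilde\rho_K}.$$
Each integrand is a maximum of nonnegative multiples of the variables $e^{\lambda Y(T)}$.

Divide by $\mathbb Ee^{\lambda Y(P)}$ and let $B\to\infty$. Unless $P\subseteq T\subseteq P\cup W$, we have $\mathbb Ee^{\lambda Y(T)}/\mathbb Ee^{\lambda Y(P)}\to0$. Deleting these terms changes each maximum by at most their sum. The remaining terms share the factor $e^{\lambda Y(P)}$, which is independent of the coordinates in $W$. Hence, with $e^{-\infty}=0$,
$$\mathbb E\exp\Big(\lambda\max_{A\subseteq W}\{Y(A)-g(P\cup A)\}\Big)\le\mathbb E\exp\Big(\lambda g(K)+\lambda\max_{A\subseteq W}\{Y(A)-g(K\Delta(P\cup A))\}\Big).\tag{8}$$
Taking $W=\emptyset$ and $P=L\cup K$, with $K=\{i\}$ or $K=\{i,j\}$, gives (C1) and (C2).

Now take $K=\{i,j\}$, $P=L+i$ and $W=\{j\}$. For $v=0$, (8) gives (C3). To prove (C4) we may assume that its right side is finite, and then $g(L)$ is finite by (C2). Subtracting 1 from both sides of (8), dividing by $\lambda$ and letting $\lambda\to0$ gives
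$$\mathbb E\max\{-g(L+i),\ Y_j-g(L+i+j)\}\le g(ij)+\mathbb E\max\{-g(L+j),\ Y_j-g(L)\}.\tag{9}$$
For finite $p,q$ and $v>|p-q|$,
$$\mathbb E\max\{p,q+Y_j\}=\frac v4+\frac{p+q}2+\frac{(q-p)^2}{4v}.$$
The left side of (9) is therefore unbounded in $v$, which forces $g(L+j)<\infty$. Cancelling $v/4$ and letting $v\to\infty$ gives (C4). ∎

For sufficiency we restate Definition 5 in terms of $g$. Let the random elements be substitutable, let $g(T)$ and $g(T')$ be finite, and let $i\in T\Delta T'$. Then there is a set $D$ with $i\in D\subseteq T\Delta T'$ and $|D|\le2$ such that
$$g(T\Delta D)+g(T'\Delta D)\le g(T)+g(T').\tag{10}$$
If $|D|=2$, exactly one member of $D$ lies in $M\Delta T'$.

The next lemma shows that the finitely many inequalities (C2)–(C4) give the hypotheses of Lemma 2 for all values of the other $n-2$ costs.

**Lemma 4** *Suppose the random elements are substitutable, or $n=2$. Let (C2)–(C4) hold for the ordered pair $(i,j)$, and let $g(ij)\le\delta<\infty$. Put $Q=N\setminus\{i,j\}$ and fix $y\in\mathbb R^Q$. Let $a_0,a_1,a_2,a_{12}$ be the values of*
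$$\max_{L\subseteq Q}\{y(L)-g(L\cup A)\}\tag{11}$$
*for $A=\emptyset,\{i\},\{j\},\{i,j\}$ respectively. Then (4) and (5) hold.*

**Proof:** Let a superscript $L$ on the $a$'s, on $p$ or on $q$ indicate that (11) is restricted to the single set $L$. Conditions (C2)–(C4) give
$$a^L_{12}\le\delta+a^L_0,\qquad a^L_1\le\delta+\max\{a^L_0,a^L_2\},\qquad a^L_1+a^L_{12}\le2\delta+a^L_0+a^L_2.\tag{12}$$
Maximizing the first two inequalities over $L$ yields (4). For $v\ge0$,
$$\begin{aligned}
q^L(v)+q^L(-v)&=\max\{2a^L_1,\ a^L_1+a^L_{12}+v,\ 2a^L_{12}\},\\
p^L(v)+p^L(-v)&=\max\{2a^L_0,\ a^L_0+a^L_2+v,\ 2a^L_2\}.
\end{aligned}$$
So (12) implies
$$q^L(v)+q^L(-v)\le2\delta+p^L(v)+p^L(-v).\tag{13}$$
If $n=2$, then $Q=\emptyset$ and this is (5).

In the substitutable case we transfer (13) from one extreme set $L$. Choose a candidate $S_J$ for which $|J\cap Q|$ is largest if $i\in M$, and smallest if $i\notin M$. Put $L=(J\Delta M)\cap Q$. Since $S_J$ exists, one of the four numbers $a^L$ is finite. By (12), $a_0^L$ or $a_2^L$ is then finite, so $p^L(t)$ is finite for all $t$. We claim that
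$$q(t)+p^L(t)\le p(t)+q^L(t)\qquad\text{for all }t.\tag{14}$$

We may assume that $q(t)$ is finite. Extend $y$ by $y_i=0$ and $y_j=t$. Then $q(t)=y(T)-g(T)$ for some $T\ni i$, and $p^L(t)=y(T')-g(T')$ for some $T'\not\ni i$ with $T'\cap Q=L$. Take $D$ as in (10).

Suppose that $D=\{i,l\}$ with $l\in Q$. The set $J'=M\Delta T'$ agrees with $J$ on $Q$, and it contains exactly one of $i$ and $l$. If $i\in M$, then $i\in J'$, so $J'\Delta D$ has one more member in $Q$ than $J$ has. If $i\notin M$, then $l\in J'$, so it has one fewer. By (10) the candidate $S_{J'\Delta D}$ exists, and either case contradicts the choice of $J$.

Hence $D\subseteq\{i,j\}$, and so
$$y(T\Delta D)-g(T\Delta D)\le p(t),\qquad y(T'\Delta D)-g(T'\Delta D)\le q^L(t).$$
Also $y(T\Delta D)+y(T'\Delta D)=y(T)+y(T')$, because $D\subseteq T\Delta T'$. Together with (10), this proves (14). Adding (14) for $t=\pm v$, applying (13) and cancelling $p^L(v)+p^L(-v)$ gives (5). ∎

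These lemmas yield our main result.

**Theorem 3** *Consider an SDOP whose random elements are substitutable, or any SDOP with $n\le2$. For a candidate $S_M$ and $b\in\mathbb R^n$ the following are equivalent.*

*(i) $S_M$ is safe at $b$.*

*(ii) $S_M$ has least risk for all regret functions $e^{\lambda t}-1$, $\lambda>0$, and all independent uniform (possibly degenerate) costs whose means satisfy (7).*

*(iii) Conditions (C1)–(C4) hold.*

*In the substitutable case it suffices to check (C2)–(C4) for the ordered pairs with exactly one member in $M$.*

**Proof:** Clearly (i) implies (ii), and (ii) implies (iii) by Lemma 3. Assume (iii), in the substitutable case only for the stated pairs. Let $r$ and $X$ be as in Definition 6, and let $K\ne\emptyset$ have $g(K)<\infty$. We shall find a nonempty $D\subseteq K$ with $g(K\setminus D)<\infty$ and
$$\mathbb E\,r(\rho_{K\setminus D})\le\mathbb E\,r(\rho_K).\tag{15}$$
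Induction on $|K|$ and Theorem 1(i) then give (i).

In the substitutable case take $D$ from (10) with $T=K$ and $T'=\emptyset$. If this $D$ has two members, exactly one lies in $M$. Otherwise $n\le2$, and we take $D=K$. In both cases $|D|\le2$ and
$$\delta:=g(K)-g(K\setminus D)\ge g(D)\ge0,$$
where the last inequality follows from (C1) or (C2) with $L=\emptyset$.

Condition on all $u_l=|X_l-\mu_l|$, and on $Y_l=y_l$ for $l\notin D$. The coordinates of $Y_D=(Y_l)_{l\in D}$ are then $\eta_l\pm u_l$ with independent fair signs, where $\eta_l\le0$ by (7). By (2),
$$\rho_{K\setminus D}=\gamma+\phi(Y_D),\qquad\rho_K=\gamma+\psi(-Y_D),\qquad\gamma=g(K\setminus D)-y(K\setminus D).$$
If $|D|=1$, then $\phi,\psi$ are as in Lemma 1 with the coefficients (6). If $|D|=2$, they are as in Lemma 2 with the coefficients (11). The coefficient $p$ or $a_0$ is finite because $g(\emptyset)=0$. Both expressions are losses, so they are nonnegative for every value of $Y_D$.

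Since $\phi$ and $\psi$ are nondecreasing, raising the $\eta_l$ to zero can only increase $\rho_{K\setminus D}$ and decrease $\rho_K$. We may therefore assume that $\eta_l=0$ for $l\in D$.

If $|D|=1$, then (C1) gives $q\le p+\delta$ and Lemma 1 applies. If $D=\{i,j\}$, then Lemma 4, used for both $(i,j)$ and $(j,i)$, shows that Lemma 2 applies. Adding $\gamma$ to all entries preserves $\prec_w$. Thus (1) gives the conditional form of (15), and taking expectations completes the proof. ∎

**Remark 3** A safe candidate is also optimal, under convex regret, for many asymmetric laws. Suppose the $Y_l$ are independent and $\Pr(Y_l>t)\le\Pr(Y_l<-t)$ for all $t$. The quantile function $\chi_l$ of $Y_l$ then satisfies $\chi_l(s)+\chi_l(1-s)\le0$ for almost all $s$. So $Y_l$ is a mixture of symmetric two-point laws with nonpositive centres, and the law of $X$ is a mixture of laws allowed in Definition 6.

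**Remark 4** Some structural hypothesis is needed when $n\ge3$. If $n=3$ and the only candidates are $S_\emptyset$ and $S_N$, then (C1)–(C4) are vacuous.

The next two corollaries each contain Theorem 1(ii).

**Corollary 1** *Let the random elements be substitutable, and let $S_M$ be a candidate with $M=\emptyset$ or $M=N$. Then $S_M$ is safe at $b$ if and only if it has least cost at $b$.*

**Proof:** Necessity follows by taking $X=b$. Conversely, let $g\ge0$. No pair has exactly one member in $M$, so only (C1) has to be checked. If $g(L+i)<\infty$, then (10) with $T=L+i$ and $T'=\emptyset$ must hold with $D=\{i\}$. Thus $g(L)+g(i)\le g(L+i)$, which implies (C1). ∎

**Corollary 2** *Consider any SDOP with $n=2$. A candidate $S_M$ has least risk for all convex regret functions and all independent symmetric costs with mean vector exactly $b$ if and only if*
$$g\ge0,\qquad g(1)\le g(2)+g(12),\qquad g(2)\le g(1)+g(12).$$

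**Proof:** These inequalities imply (C1)–(C4). The first is necessary because we may take $X=b$. The other two are (C1) with $L+i=N$, and the proof of Lemma 3 obtains those cases from costs with mean exactly $b$. ∎

### Special Case: Balanced DOP

For balanced problems the criterion reduces to at most four inequalities on $b$, whatever the value of $n$.

**Theorem 4** *Consider a balanced SDOP with $f\ge1$, and a candidate $S_M$ with $|M|=m$. Put $\alpha=\max_{i\in M}b_i$ and $\beta=\min_{j\notin M}b_j$.*

*(i) If $m=0$, then $S_M$ is safe at $b$ if and only if $\beta\ge c_k$.*

*(ii) If $m=n$, then $S_M$ is safe at $b$ if and only if $\alpha\le c_{k-n+1}$.*

*(iii) If $0<m<n$, then $S_M$ is safe at $b$ if and only if $n\le k\le f$ and*
$$\begin{aligned}
2\alpha&\le c_{k-n+1}+c_{k-m+1},&\qquad2\beta&\ge c_{k-m}+c_k,\\
4\alpha-2\beta&\le c_{k-n+1}+c_{k-n+2},&4\beta-2\alpha&\ge c_{k-1}+c_k.
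\end{aligned}\tag{16}$$

**Proof:** Parts (i) and (ii) follow from Example 1 and Corollary 1.

For (iii), note that $S_K$ exists exactly when $k-f\le|K|\le k$. Let $i\in M$ and $j\notin M$, so that $g(ij)=b_j-b_i$. For $J\subseteq N\setminus\{i,j\}$ put $L=J\Delta(M\setminus\{i\})$. The sets $L$, $L+i$, $L+j$ and $L+i+j$ then correspond to the index sets $J+i$, $J$, $J+i+j$ and $J+j$ respectively.

If $n\ge k+2$, a set $J$ of size $k$ violates (C3). If $n=k+1$, the set $J$ of size $k-1$ violates (C4). So safety requires $n\le k$. Complementing all solutions and negating all costs leaves the losses unchanged and replaces $k$ by $n+f-k$. Hence safety also requires $k\le f$.

Now let $n\le k\le f$, and put $\theta_s=c_{k-s+1}$, so that $\theta_1\ge\dots\ge\theta_n$. For $l\notin K$ we have
$$w_b(K+l)-w_b(K)=b_l-\theta_{|K|+1}.$$
Condition (C1) therefore says that $2b_i\le\theta_m+\theta_s$ for $i\in M$, and $2b_j\ge\theta_{m+1}+\theta_s$ for $j\notin M$, for all $1\le s\le n$. This is the first line of (16).

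For $i\in M$ and $j\notin M$, the number $s=|J|+1$ ranges over $1,\dots,n-1$, and
$$g(L+i)-g(L)=\theta_s-b_i,\quad g(L+j)-g(L)=b_j-\theta_{s+1},\quad g(L+i+j)-g(L)=b_j-b_i.$$
Condition (C4) for the pairs $(i,j)$ and $(j,i)$ becomes
$$4b_i-2b_j\le\theta_s+\theta_{s+1}\le4b_j-2b_i,$$
which is the second line of (16). These inequalities imply $b_i\le b_j$, which is (C2). They also imply $2b_i-b_j\le\theta_s$ and $\theta_{s+1}\le2b_j-b_i$, which give (C3) for both pairs. Theorem 3 completes the proof. ∎

**Example 3** Table 8 of [7] includes the instance $n=f=k=3$ with $\mu=(9.16,10.46,9.41)$ and $c=(9.45,10.07,10.37)$. There $S_{\{1,3\}}$ was found optimal by simulation, for normal costs of unit variance and one regret function. The inequalities (16) hold with $b=\mu$. So this candidate is optimal for all independent symmetric costs with these means and all convex regret functions.

We can now settle the conjecture.

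**Theorem 5** *The conjecture holds for a regret function $r$ if and only if $r$ is convex. More precisely:*

*(i) Let $r$ be convex, let the SDOP be balanced with $f\ge1$, and let $X$ be sign-symmetric about $\mu$. If $k\le f$ and $\min_i\mu_i>c_f$, then $S_\emptyset$ has least risk. If $n\le k$ and $\max_i\mu_i<c_1$, then $S_N$ has least risk. If the least risk is finite, every least risk solution has the same random elements as the stated candidate.*

*(ii) If $r$ is not convex, there is a balanced SDOP with $k=f=1$, independent uniform costs and $\min_i\mu_i>c_1$, in which $S_\emptyset$ does not have least risk.*

**Proof:** (i) Under the first hypothesis, removing any index from any candidate strictly decreases $w_\mu$. Under the second, adding any index does. Now apply Theorem 2, noting that every solution has at least the risk of the candidate with the same random elements.

(ii) Since $r$ is not convex, there are an interval $[s,t]\subset[0,\infty)$ and an affine function $\ell$ such that $r-\ell$ vanishes at $s$ and $t$ and is positive somewhere between them. Let $a$ be the largest maximizer of $r-\ell$ on $[s,t]$. Then $s<a<t$, and for a small $h\in(0,a]$,
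$$\frac1{2h}\int_{a-h}^{a+h}r(x)\,dx<r(a).\tag{17}$$
Let $c_1=0$, let $X_1$ be uniform on $[-h,h]$, and let $X_2,\dots,X_n$ be uniform on $[-a,a]$, all independent. As $n\to\infty$, $Z^*\to-a$ in probability, and the losses remain bounded. So $R(S_{\{1\}})$ and $R(S_\emptyset)$ tend to the left and right sides of (17) respectively.

Fix $n$ with $R(S_{\{1\}})<R(S_\emptyset)$. By continuity, this inequality survives when a small positive constant is added to every $X_i$. All the means then exceed $c_1$. ∎

## 5 Arbitrary Regret Functions

Theorem 5 of [7] needs no convexity, but it is restricted to problems that split into separate two-way choices. The following result identifies all the cases in which a candidate enjoys such a guarantee.

**Theorem 6** *In any SDOP, the following are equivalent for a candidate $S_M$ and $b\in\mathbb R^n$.*

*(i) $S_M$ has least risk for every regret function and every $X$ that is sign-symmetric about some $\mu$ satisfying (7).*

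*(ii) $S_M$ has least risk for every regret function and all costs $X_l=b_l\pm u_l$ with independent fair signs.*

*(iii) $g(K\Delta L)\le g(K)+g(L)$ for all $K,L\subseteq N$.*

**Proof:** Assume (iii). Replacing $b$ by $\mu$ adds $\sum_{l\in L}|\mu_l-b_l|$ to $g(L)$, and this preserves (iii). So we may take $b=\mu$. Then (3) and (iii) give $\tilde\rho_K\ge\rho_\emptyset$ pointwise, which proves (i). Clearly (i) implies (ii).

Assume (ii), and let $g(K)$ and $g(L)$ be finite. For $t>0$ the indicator of $[t,\infty)$ is a pointwise limit of regret functions. The losses are nonnegative and take finitely many values, so
$$\Pr(\rho_\emptyset\ge t)\le\Pr(\tilde\rho_K\ge t)\qquad\text{for all }t.$$
Let $\Gamma$ be the largest finite value of $|g|$, and choose $v>3\Gamma$ and $B>nv+3\Gamma$. Put $u_l=B$ for $l\in L$ and $u_l=v$ otherwise, and take $t=B|L|-g(L)$.

Let $\mathcal E$ be the event that $Y_l=B$ for all $l\in L$. On $\mathcal E$ we have $\rho_\emptyset\ge t$. Off $\mathcal E$ we have $\tilde\rho_K\le B(|L|-1)+nv+2\Gamma<t$. Hence $\tilde\rho_K\ge t$ at every point of $\mathcal E$.

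Consider the point of $\mathcal E$ at which $Y_l=-v$ for all $l\notin L$. There each term of (3) with $T\ne L$ is at most $B|L|-v+2\Gamma<t$. So the term with $T=L$ is at least $t$, which says that $g(K)-g(K\Delta L)\ge-g(L)$. ∎

**Remark 5** Theorem 5 of [7] is the case $g(L)=\sum_{l\in L}d_l$ with all $d_l\ge0$. Condition (iii) also holds for every nondecreasing subadditive $g$. An example is $g(L)=\min\{1,|L|\}$, which describes a single charge for any departure from a default plan and does not split into separate choices.

## 6 Computational Complexity

When no candidate is safe, the optimum may depend on the spreads of the costs. For balanced problems, minimizing the worst-case loss over cost intervals takes polynomial time [1]. Minimizing the risk does not, unless P = NP.

**Theorem 7** *Finding a least risk solution is NP-hard, even for balanced SDOPs with $k=f=n$, $r(t)=t^2$ and independent symmetric two-point costs.*

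**Proof:** Given positive integers $\nu_1,\dots,\nu_n$ with $n$ even, it is NP-complete to decide whether some $K$ has $|K|=n/2$ and $\nu(K)=\nu(N)/2$ [6, Problem SP12]. Adding a common constant to the $\nu_i$ does not change the answer. So we may assume that $\max_i\nu_i<(1+1/n)\min_i\nu_i$. With $H=\sum_i1/\nu_i$, this gives $1/\nu_i>H/(n+1)$ for every $i$.

Let $L$ be a uniformly random subset of $N$. Put
$$s(K)=|K|-\frac n2,\qquad\xi(K)=\frac{\nu(N)}2-\nu(K),\qquad\sigma=\mathbb E|s(L)|,\qquad\Lambda=\frac{2(n+1)}H.$$
For a parameter $\kappa$, put
$$\tau=\frac{\kappa H-2\Lambda\sigma}{n+1},\qquad u_i=\frac\kappa{\nu_i}-\tau.$$
Both $u_i$ and $\tau\Lambda-\kappa$ are affine in $\kappa$ with positive slope. We can therefore compute in polynomial time a rational $\kappa>0$ with $\tau\Lambda>\kappa$ and $u_i\ge\nu_i+\Lambda$ for all $i$.

Take $n/2$ fixed elements of cost $-\Lambda$ and $n/2$ of cost $\Lambda$, and let $X_i=-\nu_i\pm u_i$. Up to a constant, the mean cost of $S_K$ is $\omega(K)=\xi(K)+\Lambda|s(K)|$. Identify $L$ with the set of indices whose cost takes its lower value. The lower values are at most $-\Lambda$ and the upper values are at least $\Lambda$, so $S_L$ has least cost. Thus
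$$R(S_K)=\mathbb E\big[(u(K\Delta L)+\omega(K)-\omega(L))^2\big].$$

The law of $u(K\Delta L)$ does not depend on $K$, and its mean is $u(N)/2$. Also $\mathbb E\,\omega(L)=\Lambda\sigma$. Moreover,
$$u(K\Delta L)=u(L)+\sum_{i\in K}u_i(1-2\cdot\mathbb I_{i\in L}),\qquad\mathbb E[(1-2\cdot\mathbb I_{i\in L})\,\omega(L)]=\frac{\nu_i}2,$$
where the second identity uses the invariance of $|s(L)|$ under complementation. Expanding the square gives, with $C$ independent of $K$,
$$R(S_K)=C+\big(u(N)-2\Lambda\sigma\big)\omega(K)+\omega(K)^2-\sum_{i\in K}u_i\nu_i.$$
By construction $u(N)-2\Lambda\sigma=\tau$ and $u_i\nu_i=\kappa-\tau\nu_i$. Therefore, with $C'$ independent of $K$,
$$R(S_K)=C'+\tau\Lambda|s(K)|-\kappa s(K)+\omega(K)^2.$$
This is at least $C'$, with equality exactly when $s(K)=\xi(K)=0$. If the required partition exists, the random elements of any least risk solution thus provide one. ∎

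## 7 Summary and Concluding Remarks

For sign-symmetric costs and convex regret we have shortened the candidate list of [7]. For substitutable random elements, and for all problems with $n\le2$, we have found exactly which one-sided bounds on the means single out an optimal candidate. The conjecture of [7] is true for every convex regret function and false for every other one. When all regret functions are admitted, the exact condition is the triangle inequality of Theorem 6.

Two questions remain. Suppose that $n\ge3$, that a candidate uses some but not all of the substitutable random elements, and that the means are known exactly. Then (C1)–(C4) are sufficient for optimality under convex regret, but we have not determined a necessary and sufficient condition. Also, the necessity part of Theorem 6 and the reduction in Theorem 7 use two-point laws, and we have not examined their counterparts for unimodal laws.
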